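# Lower Bounds and Optimal Variance Reduction for Nonconvex Finite Sums in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as sign descent, Adam and Muon are often analyzed under smoothness in the $\ell_\infty$ or spectral norm. In the Euclidean norm, variance reduction saves a factor $\sqrt n$ over full-batch descent on a nonconvex sum of $n$ losses. We determine how much can be saved in other norms. For the Schatten-$p$ norm on sufficiently wide matrices with $r$ rows, $2\le p\le\infty$, the randomized oracle complexity of finding an $\epsilon$-stationary point is
$$\Theta\big(n+\sqrt n\,\min\{n,r\}^{1/2-1/p}\,L\Delta/\epsilon^2\big).$$
The same formula holds for $\ell_p^r$ in sufficiently high dimension. In particular, for $p=\infty$ and $r\ge n$, full-batch steepest descent is optimal. In every infinite-dimensional Banach space, the optimal exponent of $n$ is the reciprocal of the Rademacher type exponent of the dual space. The lower bounds hold even if every individual loss is smooth. The upper bounds require only mean-square smoothness, and neither uniform convexity nor martingale type.

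## 1 Introduction

Many training problems ask for a stationary point of an average $F(x)=\frac1n\sum_{i=1}^n f_i(x)$ of differentiable, possibly nonconvex losses. We let $x$ range over a real normed space $X$ and measure gradients in the dual norm. The goal is to find $x$ with $\|\nabla F(x)\|_*\le\epsilon$ using few evaluations of individual losses.

A basic method in this setting is normalized steepest descent, given in Algorithm 1. Its natural direction is the sign of the gradient estimate for the $\ell_\infty$ norm, and the polar factor of the estimate for the spectral norm. These geometries underlie analyses of Adam (Xie et al., 2025) and the design of Muon (Bernstein & Newhouse, 2024).

> **Algorithm 1: General Steepest Descent**
>
> **Require:** step size $\eta$, number of steps $M$, $x_0=0$.
>
> **For** $t=0,\dots,M-1$:
> 1. Form an estimate $g_t$ of $\nabla F(x_t)$.
> 2. Choose $u_t$ with $\|u_t\|\le1$ and $g_t(u_t)\ge\|g_t\|_*/2$.
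> 3. Set $x_{t+1}=x_t-\eta u_t$.
>
> **Return** a uniformly random point among $x_0,\dots,x_{M-1}$.

Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\Gamma=L\Delta/\epsilon^2$. With full gradients, Algorithm 1 costs $O(n\Gamma)$ in every norm. In the Euclidean norm, variance reduction lowers this to the optimal $O(n+\sqrt n\,\Gamma)$. It is natural to ask whether the same saving is possible in the norms above, and which property of a norm decides the answer.

We show that the saving can shrink or disappear. Our hard example is a chain of stages. To finish a stage, an algorithm must estimate a hidden mean in the dual space, which takes $\Omega(n)$ queries. All stages reuse the same coordinates for this estimation, and a small separate memory records progress. This reuse is what gives the correct dependence on the dimension. For the upper bound, we arrange snapshots in a binary hierarchy and bound each level separately.

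We make four contributions. 1. We determine the complexity for the $\ell_p$ and Schatten-$p$ norms, $2\le p\le\infty$, up to absolute constants. 2. We give an algorithm for every norm whose cost is controlled by a Rademacher average. 3. We determine the optimal exponent of $n$ in every infinite-dimensional Banach space. 4. We show that the online problem with noise level $\sigma$ has complexity $\Theta(r\sigma L\Delta/\epsilon^3)$ in the $\ell_\infty$ and spectral norms.

Section 2 discusses earlier work, and Section 3 presents the hard examples. Section 4 bounds the error of one mini-batch. Section 5 gives the algorithm and the resulting complexities. Proofs are in the appendix.

## 2 Literature Review

**Lower bounds:** Carmon et al. (2020) proved the Euclidean $\Omega(\Gamma)$ bound using chains of hidden directions. Fang et al. (2018), Zhou & Gu (2019) and Li et al. (2021) established $\Omega(n+\sqrt n\,\Gamma)$ under mean-square smoothness. Arjevani et al. (2023) treated the online problem and used smooth indicators of progress along a chain. Peng et al. (2026), cited here from memory, obtained the Euclidean bound under individual smoothness by spreading each hidden direction over a table of weakly informative signs. We use all three devices and claim no novelty for the Euclidean case. Zhang & Lin (2026) proved tight dimension-dependent bounds in the spectral norm for stochastic gradients with bounded moments, a model without the smooth components that variance reduction exploits. We know of no earlier finite-sum lower bound in the $\ell_p$ or Schatten norms above the Euclidean order.

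**Variance reduction:** Snapshot corrections were introduced by Johnson & Zhang (2013). Fang et al. (2018) controlled such corrections through a deterministic bound on the step length, as did Wang & Klabjan (2022) for Adam. We use this argument as well. Nested snapshots appear in Zhou et al. (2018), and binary tree estimators in Asi et al. (2021) and Arora et al. (2023). Sign methods with variance reduction were studied by Chzhen & Schechtman (2023) and Jiang et al. (2024, 2026). Non-Euclidean analyses commonly rely on a martingale inequality in the dual space (Juditsky & Nemirovski, 2008; Zhang & Lin, 2026). For the $\ell_p$ and Schatten norms, such inequalities offer another route to our upper bound, so there the main new result is the lower bound. Our upper bound also covers spaces with no nontrivial martingale type.

## 3 Hard Examples for Finite Sums with Smooth Components

Throughout, $c$ and $C$ denote positive absolute constants, and $\Gamma\ge2$.

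**Assumption 3.1.** **(1)** $F(0)-\inf F\le\Delta$. **(2)** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|_*^2\le L^2\|x-x'\|^2$ for all $x,x'$. **(3)** $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|$ for all $i,x,x'$.

A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Let $Q_{\rm ms}$ be the least number of queries with which some randomized algorithm finds an $\epsilon$-stationary point, with probability at least $2/3$, on every problem satisfying (1) and (2). Define $Q_{\rm ind}$ in the same way using (1) and (3). Then $Q_{\rm ind}\le Q_{\rm ms}$.

For vectors in $\mathbb R^m$ we use the *normalized* notation
$$\langle a,a'\rangle=\tfrac1m\textstyle\sum_e a_ea'_e,\qquad |a|_2^2=\langle a,a\rangle,\qquad |a|_1=\tfrac1m\sum_e|a_e|.$$
Scalar functions act on vectors coordinatewise. Put $\bar T=\lceil\Gamma\rceil$ and $h=\lceil32\log(10n\bar T^2)\rceil$.

**Definition 3.2.** Let $\min\{n,h\}\le k\le n$ and $\lambda\ge1$. A *$(k,\lambda)$-layout* of $X$ consists of linear maps $A_0:X\to\mathbb R^k$ and $A_1,\dots,A_{\bar T}:X\to\mathbb R^{h'}$, for some $h'\ge h$, with the following properties.

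1. $\sum_{j\ge0}|A_jx|_2^2\le\|x\|^2$ for all $x$.
2. Every coordinate of $A_0x$ has absolute value at most $\lambda\|x\|$.
3. For every $j\ge0$ and every sign vector $\zeta$, there is $u$ with $\|u\|\le2$, $A_ju=\zeta$, and $A_lu=0$ for $l\ne j$.

Given a layout and $1\le T\le\bar T$, we define a random problem. Let $\nu=\lfloor n/k\rfloor$ and $\beta=\min\{1,20/\sqrt\nu\}$. Assign $\nu$ components to each coordinate $e\le k$, and write $e(i)$ for the coordinate of component $i$. Independently for $j=1,\dots,T$, draw *link $j$*, denoted $(s_j,\xi_{\cdot j},\theta_j)$, as follows.

- Draw $s_j$ uniformly from $\{\pm1\}^k$.
- For the assigned components, draw independent signs $\xi_{ij}$ with means $\beta s_{j,e(i)}$, conditioned on the event
$$\tfrac12\le s_{je}S_{je}\le\tfrac32\ \text{ for all }e,\qquad\text{where } S_{je}=\frac1{\nu\beta}\sum_{i:\,e(i)=e}\xi_{ij}.\tag{1}$$
For unassigned components, put $\xi_{ij}=0$ and $e(i)=1$.
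- Independently draw $\theta_j$ uniformly from $\{\pm1\}^{h'}$.

Fix a smooth nondecreasing function $\alpha$ equal to $0$ on $(-\infty,\frac12]$ and to $\frac\pi2$ on $[\frac34,\infty)$, and let $\psi=\sin^2\alpha$. Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac14]$ and has $\chi'\ge1$ on $[\frac12,\frac34]$. Let $\phi(a)=\lambda\tanh(a/\lambda)$, and write
$$y_j=A_jx,\qquad \rho_j=\langle s_j,\tanh y_0\rangle,\qquad z_j=\langle\theta_j,\tanh y_j\rangle,\qquad w_j=\psi(z_{j-1})\prod_{l=j}^T(1-\psi(z_l)),$$
with the convention $\psi(z_0)=1$. The **Chain Problem**, or **CP**($T$), has components
$$f_i(x)=\frac12\sum_{j=0}^T|y_j|_2^2-\kappa\sum_{j=1}^T\chi(z_j)-100\sum_{j=1}^Tw_j\Big[\frac{n\,\xi_{ij}}{k\nu\beta}\,\phi(y_{0,e(i)})+\psi(\rho_j)(1+z_j)\Big].\tag{2}$$
The absolute constant $\kappa$ is chosen in the proof of Lemma A.3.

The weights $w_j$ select the current link. On average over $i$, the first term in the bracket pulls $y_0$ toward $s_j$, although each component reveals only one noisy sign. Once $y_0$ is aligned with $s_j$, the second term reveals $\theta_j$. Aligning $y_j$ with $\theta_j$ then activates the next link.

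**Theorem 3.3.** *If $X$ has a $(k,\lambda)$-layout, then $Q_{\rm ind}\ge c\big(n+\sqrt{nk}\,\Gamma/\lambda\big)$.*

We apply this theorem to two families of spaces. The first is $\mathbb R^{r\times D}$, $r\le D$, with the Schatten-$p$ norm. The second is $\ell_p^r$, for which we put $D=r$.

**Theorem 3.4.** *For either family, if $2\le p\le\infty$ and $D\ge C\Gamma\log(n\Gamma)$, then*
$$Q_{\rm ind}\ge c\big(n+\sqrt n\,\min\{n,r\}^{1/2-1/p}\,\Gamma\big).$$

We remark that the required dimension is only logarithmic in $n$. The theorem therefore covers $r<n$ as well as $r\ge n$, including for vectors and square matrices.

A Banach space has *Rademacher type* $q'\in[1,2]$ if there is a constant $K$ such that $\mathbb E\|\sum_i\zeta_iv_i\|\le K(\sum_i\|v_i\|^{q'})^{1/q'}$ for all finite families, where the $\zeta_i$ are independent uniform signs. Its *type exponent* is the supremum of such $q'$.

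**Theorem 3.5.** *If $X$ is an infinite-dimensional Banach space and $X^*$ has type exponent $q$, then $Q_{\rm ind}\ge c(n+n^{1/q}\Gamma)$.*

## 4 Motivation

The examples above are hard because averages converge slowly in the dual norm. We measure this by
$$R_n=\sup_{\|v_1\|_*,\dots,\|v_n\|_*\le1}\mathbb E\Big\|\sum_{i=1}^n\zeta_iv_i\Big\|_*\in[1,n].$$
This one number controls all batch sizes up to $n$.

**Theorem 4.1.** *Let $V_1,\dots,V_b$ be independent copies of a random vector $V$ with values in a finite-dimensional subspace of $X^*$, and let $b\le n$. Then*
$$\mathbb E\Big\|\frac1b\sum_{i=1}^bV_i-\mathbb EV\Big\|_*\le\frac{8R_n}{\sqrt{nb}}\big(\mathbb E\|V\|_*^2\big)^{1/2}.$$

Recursive gradient estimators add up many dependent errors, and Theorem 4.1 does not apply to their sum. We therefore use an estimator with few corrections, whose errors decrease geometrically. The triangle inequality then loses only a constant factor.

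## 5 Variance Reduced Steepest Descent

> **Algorithm 2: Variance Reduced Steepest Descent**
>
> **Require:** $R\in[R_n,n]$. Put $K=\lfloor\log_2(n/R)\rfloor$ and $b_\ell=\lceil n2^{-3(K-\ell)/2}\rceil$ for $0\le\ell<K$.
>
> Run Algorithm 1 with the following estimates.
> 1. If $2^K$ divides $t$, set $g_t=\nabla F(x_t)$.
> 2. Otherwise, let $2^\ell$ be the largest power of two dividing $t$, and put $t'=t-2^\ell$. Draw a fresh batch $\mathcal B_t$ of $b_\ell$ independent uniform indices, and set
> $$g_t=g_{t'}+\frac1{b_\ell}\sum_{i\in\mathcal B_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{t'})\big).$$

**Theorem 5.1.** *Suppose that (1) and (2) of Assumption 3.1 hold. With $\eta=\epsilon/(780L)$ and $M=\lceil9360\Gamma\rceil$, Algorithm 2 makes at most $n+16RM$ queries, and its output satisfies $\mathbb E\|\nabla F\|_*\le\epsilon/3$. Hence $Q_{\rm ms}\le C(n+R_n\Gamma)$ in every normed space.*

Combining this with Section 3 gives the following two results.

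**Corollary 5.2.** *Under the conditions of Theorem 3.4, both $Q_{\rm ind}$ and $Q_{\rm ms}$ are*
$$\Theta\big(n+\sqrt n\,\min\{n,r\}^{1/2-1/p}\,\Gamma\big),$$
*with absolute constants.*

For $p=\infty$, the best possible saving in the coefficient of $\Gamma$ is thus of order $\max\{1,\sqrt{n/r}\}$.

**Corollary 5.3.** *Under the conditions of Theorem 3.5,*
$$c(n+n^{1/q}\Gamma)\le Q_{\rm ind}\le Q_{\rm ms}\le C(n+n^{1/q+o(1)}\Gamma),$$
*where $o(1)$ depends only on $X$ and $n$. If $X^*$ has type $q$, both complexities are $\Theta(n+n^{1/q}\Gamma)$, with constants depending only on the type constant.*

Hence variance reduction gives a polynomial saving if and only if $X^*$ has nontrivial Rademacher type. This condition is strictly weaker than nontrivial martingale type. James (1978) constructed a nonreflexive space $Y$ of type 2. For $X=Y^*$, the dual $Y^{**}$ has type 2 by local reflexivity. It has no nontrivial martingale type because it is not reflexive (Pisier, 1975). The complexity in $X$ is nevertheless $\Theta(n+\sqrt n\,\Gamma)$.

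Finally, consider the online problem $F=\mathbb E_\omega f_\omega$. The algorithm draws independent samples $\omega$, and each query evaluates one drawn loss at one point. We assume (1) and (2) of Assumption 3.1, with the average replaced by an expectation, together with $\mathbb E\|\nabla f_\omega(x)-\nabla F(x)\|_*^2\le\sigma^2$.

**Theorem 5.4.** *For either family with $p=\infty$, suppose that $C\le\sigma/\epsilon\le\Gamma$ and $D\ge C\Gamma\log\Gamma$. Then the online complexity is $\Theta(r\sigma L\Delta/\epsilon^3)$. The lower bound holds even if every $f_\omega$ is $L$-smooth and the gradient noise is always at most $\sigma$.*

Our lower bounds do not address dimensions below the stated thresholds. For a general Banach space we determine the exponent of $n$, and we do not claim that $R_n$ is the exact coefficient for each fixed $n$.

## A Proofs

### A.1 Technical Lemmas

Consider independent Bernoulli trials with success probabilities $\psi(z_1),\dots,\psi(z_T)$. The weight $w_j$ is the probability that the last success has index $j-1$, where index $0$ means that there is no success. In particular, $w_j\ge0$ and $\sum_jw_j\le1$.

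**Lemma A.1.** *Let dots denote derivatives along a line in $X$ with unit direction $u$. Then $\sum_j(|\dot w_j|+|\ddot w_j|)\le C$.*

**Proof:** Put $d_j=|A_ju|_2$, so that $\sum_jd_j^2\le1$. The first two derivatives of $\tanh$ are bounded by 1, and therefore
$$|\dot z_j|\le d_j,\quad|\ddot z_j|\le d_j^2,\quad|\dot\rho_j|\le d_0,\quad|\ddot\rho_j|\le d_0^2.\tag{3}$$
Thus $\alpha_j=\alpha(z_j)$ satisfies $|\dot\alpha_j|\le Cd_j$ and $|\ddot\alpha_j|\le Cd_j^2$.

Let $\Psi=\bigotimes_{j=1}^T(\cos\alpha_j,\sin\alpha_j)$. This is a unit vector for the ordinary Euclidean norm, and $\Psi_o^2$ is the probability of the outcome $o\in\{0,1\}^T$ of the trials. Obtain $\Psi^j$ by replacing factor $j$ with $(-\sin\alpha_j,\cos\alpha_j)$, and obtain $\Psi^{jl}$ by making this replacement in factors $j<l$. These vectors and $\Psi$ are orthonormal, and
$$\dot\Psi=\sum_j\dot\alpha_j\Psi^j,\qquad \ddot\Psi=\sum_j\ddot\alpha_j\Psi^j-\Big(\sum_j\dot\alpha_j^2\Big)\Psi+2\sum_{j<l}\dot\alpha_j\dot\alpha_l\Psi^{jl}.$$
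Hence $\|\dot\Psi\|_2,\|\ddot\Psi\|_2\le C$. The $w_j$ are sums of $\Psi_o^2$ over disjoint sets of outcomes. By Cauchy–Schwarz, $\sum_j|\dot w_j|\le2\|\dot\Psi\|_2$ and $\sum_j|\ddot w_j|\le2\|\dot\Psi\|_2^2+2\|\ddot\Psi\|_2$. ∎

**Lemma A.2.** *Let $\zeta$ be a sign vector, and let $G_e=y_e-\zeta_ea_e$ with $a_e\ge50\,\mathrm{sech}^2y_e$ for all $e$. If $|G|_1\le1/10$, then $\langle\zeta,\tanh y\rangle>3/4$.*

**Proof:** If $\zeta_ey_e\le-1$, then $\zeta_eG_e\le-1$. If $-1<\zeta_ey_e\le2$, then $a_e\ge50\,\mathrm{sech}^22>3$, and again $\zeta_eG_e\le-1$. So at least nine tenths of the coordinates have $\zeta_ey_e>2$. It follows that $\langle\zeta,\tanh y\rangle\ge0.9\tanh2-0.1>3/4$. ∎

### A.2 Proof of Theorem 3.3

Put $\Lambda=\lambda\sqrt{n/k}\ge1$. Averaging (2) over $i$ gives
$$F=\frac12\sum_{j=0}^T|y_j|_2^2-\kappa\sum_{j=1}^T\chi(z_j)-100\sum_{j=1}^Tw_jB_j,\qquad B_j=\langle S_j,\phi(y_0)\rangle+\psi(\rho_j)(1+z_j).$$

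**Lemma A.3.** *There is an absolute constant $\kappa$ such that, in every realization of CP($T$), $\|\nabla F(x)\|_*\le1/20$ implies $z_T>3/4$.*

**Proof:** Write $\nabla F(x)(u)=\sum_{j=0}^T\langle G_j,A_ju\rangle$. With $\odot$ denoting the coordinatewise product, differentiation gives
$$G_0=y_0-100\sum_jw_j\big[S_j\odot\phi'(y_0)+\psi'(\rho_j)(1+z_j)\,s_j\odot\mathrm{sech}^2y_0\big],\tag{4}$$
and, for $l\ge1$,
$$G_l=y_l-\gamma_l\,\theta_l\odot\mathrm{sech}^2y_l,\qquad\gamma_l=\kappa\chi'(z_l)+100\sum_j\frac{\partial w_j}{\partial z_l}B_j+100\,w_l\psi(\rho_l).\tag{5}$$
Property 3 of the layout, applied to the signs of $G_j$, gives $|G_j|_1\le1/10$ for all $j\ge0$.

***Bounding $B_j$:*** Let $m_\psi=\sup\psi'$. By (1) and (4),
$$|y_0|_1\le\bar Y:=1+100(3/2+2m_\psi).$$
Since $|\phi(a)|\le|a|$, we get $|B_j|\le\bar B:=3\bar Y/2+2$. This bound does not involve $\kappa$, and we choose $\kappa=50+200m_\psi\bar B$.

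***Excluding intermediate values of $z_l$:*** The vector $(w_j)_j$ is affine in $\psi(z_l)$. It is a subprobability vector when $\psi(z_l)$ is $0$ or $1$. Hence $\sum_j|\partial w_j/\partial z_l|\le2m_\psi$. If $z_l\in[\frac12,\frac34]$, then $\gamma_l\ge50$, and Lemma A.2 gives $z_l>3/4$, a contradiction. Thus $\psi(z_l)\in\{0,1\}$ and $\psi'(z_l)=0$ for all $l$. In particular, the middle term of $\gamma_l$ vanishes.

***Excluding an unfinished chain:*** Suppose that $z_T<1/2$. Let $J-1\in\{0,\dots,T-1\}$ be the last index with $\psi(z_{J-1})=1$. Then $w_J=1$, all other weights vanish, and $z_J<1/2$.

We have $s_{Je}S_{Je}\ge1/2$, $\psi'(\rho_J)(1+z_J)\ge0$, and $\phi'(a)=\mathrm{sech}^2(a/\lambda)\ge\mathrm{sech}^2a$. Lemma A.2 therefore applies to (4) with $\zeta=s_J$, and it gives $\rho_J>3/4$. Then $\gamma_J\ge100$. Applying Lemma A.2 to (5) gives $z_J>3/4$, a contradiction. ∎

**Lemma A.4.** *There is an absolute constant $C_1\ge1$ such that, in every realization, each $\nabla f_i$ is $C_1\Lambda$-Lipschitz, $\|\nabla f_i-\nabla F\|_*\le C_1\Lambda$ everywhere, and $F(0)-\inf F\le C_1T$.*

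**Proof:** Differentiate along a line with unit direction. By property 1 and (3), the first two sums in (2) have second derivatives bounded by $C$.

We have $|\phi|\le\lambda$, $|\phi'|\le1$ and $|\phi''|\le1/\lambda$. By property 2, the function $\phi(y_{0,e})$ and its first two derivatives along the line are bounded by $\lambda$. Also $n/(k\nu\beta)\le2/\beta\le2\sqrt{n/k}$. Together with (3), this bounds each bracket in (2), and its first two derivatives, by $C\Lambda$.

By Lemma A.1 and the product rule, the last sum in (2) has first and second derivatives bounded by $C\Lambda$. Only this sum depends on $i$, which proves the bound on $\nabla f_i-\nabla F$. We also obtain $|\nabla^2f_i[u,u]|\le C\Lambda\|u\|^2$. Polarization gives $|\nabla^2f_i[u,u']|\le2C\Lambda\|u\|\|u'\|$, which proves the Lipschitz bound.

Finally, $F(0)=0$ and
$$F\ge\tfrac12|y_0|_2^2-150|y_0|_2-200-\kappa T\ge-CT.\qquad∎$$

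**Lemma A.5.** *Let $N=\max\{1,\lfloor n/25600\rfloor\}$. If a deterministic algorithm makes fewer than $NT/2$ queries to CP($T$), then its output has $z_T<1/4$ with probability at least $0.8$.*

**Proof:** Regard the output as one more query, which the algorithm then repeats indefinitely. Define $f_i^{[j]}$ by replacing $\chi(z_l)$ and $\psi(z_l)$ with $0$ in (2), including inside the weights, for all $l\ge j$. This makes $w_l=0$ for $l>j$. We have three facts.

- **(a)** The function $f_i^{[j]}$ depends only on links $1,\dots,j$.
- **(b)** Near a point with $\rho_j<1/2$, it depends only on links $1,\dots,j-1$ and the single entry $\xi_{ij}$.
- **(c)** Near a point with $z_l<1/4$ for all $l\ge j$, it equals $f_i$.

Run the algorithm in a simulation with $T$ stages. In stage $j$, answer queries using $f_i^{[j]}$. End the stage after $N$ queries or after the first query with $\rho_j\ge1/2$, whichever comes first. Call a stage *short* if it has fewer than $N$ queries.

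***Bounding the probability of a short stage:*** No stage is short if $N=1$, so assume $N\ge2$. Then $n\ge51200$ and $k\ge32\log n$. Since $\nu\ge n/(2k)$, we also have $N\beta^2\le800Nk/n\le k/32$.

Condition on links $1,\dots,j-1$, which by (a) determine the earlier stages. Consider the modified stage $j$ that replaces $\psi(\rho_j)$ by $0$ and always runs for $N$ queries. By (b), it agrees with stage $j$ up to and including the first query point with $\rho_j\ge1/2$. It is a decision tree that reads at most $N$ entries of $\xi_{\cdot j}$. Let $E$ be the event that one of its query points has $\rho_j\ge1/2$. If stage $j$ is short, then $E$ occurs.

Let $\mathbb P_0$ be the law under which $s_j$ and all assigned entries are independent and uniform. Under $\mathbb P_0$ the query points are independent of $s_j$. Hoeffding's inequality gives $\mathbb P_0(E)\le Ne^{-k/8}$.

Let $\mathbb P_1$ be the law with biased entries, before conditioning on (1). The likelihood ratio of $s_j$ and the entries read is $\prod(1+\beta s_{j,e(i)}\xi_{ij})$, where the product is over the distinct assigned entries read. Under $\mathbb P_0$, each new factor has conditional second moment $1+\beta^2$. By Cauchy–Schwarz,
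$$\mathbb P_1(E)\le\big((1+\beta^2)^N\,Ne^{-k/8}\big)^{1/2}\le e^{-k/32}.$$

Under $\mathbb P_1$, the variables $s_{je}S_{je}$ are independent of each other and of $s_j$. They have mean $1$ and variance $(1-\beta^2)/(\nu\beta^2)\le1/400$. By Chebyshev's inequality, event (1) has probability at least $0.99^k\ge e^{-k/99}$. The true law is $\mathbb P_1$ conditioned on (1), so
$$\mathbb P(E)\le e^{k/99-k/32}\le1/20.$$
By Markov's inequality, with probability at least $0.9$, at most $T/2$ stages are short. In that case the simulation contains at least $NT/2$ queries.

***Comparing with the true oracle:*** By (a) and (b), the query points in stages $1,\dots,l$ are determined by links $1,\dots,l-1$ and $(s_l,\xi_{\cdot l})$. They are therefore independent of $\theta_l$. By Hoeffding's inequality, each has $z_l\ge1/4$ with probability at most $e^{-h/32}$. A union bound over $l$ and the queries gives total probability at most $NT^2e^{-h/32}\le0.1$.

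Outside this event, (c) shows by induction that the simulation agrees with the true run, and all of its query points have $z_T<1/4$. If the simulation contains at least $NT/2$ queries, the output is one of these points. ∎

**Proof of Theorem 3.3:** By averaging over the algorithm's random seed, it suffices to treat deterministic algorithms on random problems.

We first recall the standard $\Omega(n)$ bound. Take $v\in X^*$ of norm one, a uniform index $i^*$ and a uniform sign $\zeta$. Let
$$f_i(x)=\tfrac L2v(x)^2+2\epsilon n\zeta\,\mathbf 1\{i=i^*\}\,v(x).$$
These losses are $L$-smooth, and the initial gap is $2\epsilon^2/L\le\Delta$. Since $\|\nabla F(x)\|_*=|Lv(x)+2\epsilon\zeta|$, no point is $\epsilon$-stationary for both signs. An algorithm with fewer than $n/4$ queries misses $i^*$ with probability above $3/4$. It therefore fails with probability above $3/8$, and so $Q_{\rm ind}\ge n/4$.

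Now let $T=\lfloor\Gamma/(400C_1^2\Lambda)\rfloor\le\bar T$. If $T=0$, then $n\Gamma/\Lambda\le Cn$, and the preceding bound suffices. Otherwise, rescale CP($T$) to
$$\tilde f_i(x)=20\epsilon\mu\,f_i(x/\mu),\qquad\mu=20C_1\Lambda\epsilon/L.\tag{6}$$
By Lemma A.4, these losses are $L$-smooth, and the gap is at most $400C_1^2\Lambda T\epsilon^2/L\le\Delta$. A point $x$ is $\epsilon$-stationary exactly when $\|\nabla F(x/\mu)\|_*\le1/20$. Lemmas A.3 and A.5 give
$$Q_{\rm ind}\ge NT/2\ge c\,n\Gamma/\Lambda=c\sqrt{nk}\,\Gamma/\lambda.\qquad∎$$

### A.3 Proof of Theorem 3.4

We construct layouts and apply Theorem 3.3.

***Vectors:*** Let $k=\min\{n,\lfloor r/2\rfloor\}$. Let $T'\in[\bar T,2\bar T)$ be a power of two, and let $H$ be a $T'\times T'$ Hadamard matrix. The dimension condition ensures that $k\ge\min\{n,h\}$ and that $x$ has disjoint coordinate blocks $x'\in\mathbb R^k$ and $x''\in\mathbb R^{h\times T'}$. Define
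$$A_0x=\frac{k^{1/p}}{\sqrt2}x',\qquad(A_jx)_e=\frac{(hT')^{1/p}}{\sqrt2\,T'}\sum_{a=1}^{T'}H_{ja}x''_{ea}.$$
Hölder's inequality gives $|A_0x|_2^2\le\|x\|_p^2/2$. Bessel's and Hölder's inequalities give $\sum_{j\ge1}|A_jx|_2^2\le\|x\|_p^2/2$. This proves property 1, and property 2 holds with $\lambda=k^{1/p}$.

For property 3, take $u'=\sqrt2k^{-1/p}\zeta$ if $j=0$, and $u''_{ea}=\sqrt2(hT')^{-1/p}\zeta_eH_{ja}$ if $j\ge1$, with all other coordinates zero. Both vectors have norm $\sqrt2$. Finally, $\sqrt{nk}/\lambda=\sqrt n\,k^{1/2-1/p}$ and $k\ge\min\{n,r\}/3$.

***Matrices:*** Let $m=\min\{n,\lceil r/4\rceil\}$, $k=\max\{m,\min\{n,h\}\}$ and $h'=\max\{m,h\}$. We use only the first $m$ rows.

For $a\ge m$, an $m\times a$ array splits into $m$ cyclic diagonals. Each diagonal has one position in every column and at most $2a/m$ positions in every row. Choose disjoint diagonals $I_0$ of size $k$ and $I_1,\dots,I_{\bar T}$ of size $h'$. The number of columns needed is at most
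$$k+h'\lceil\bar T/m\rceil\le2m+2h+h\bar T\le D.$$

Define $A_jx=m^{1/p}\sqrt{|I_j|/m}\;x|_{I_j}$. If $\hat x$ consists of the first $m$ rows of $x$, then
$$\sum_j|A_jx|_2^2\le m^{2/p-1}\|\hat x\|_F^2\le\|\hat x\|_{S_p}^2\le\|x\|_{S_p}^2.$$
Entries of a matrix are bounded by its Schatten norm, so property 2 holds with $\lambda=m^{1/p}\sqrt{k/m}$.

For property 3, place $m^{-1/p}\sqrt{m/|I_j|}\,\zeta$ on $I_j$ and zeros elsewhere. The $m$ rows are orthogonal and have lengths at most $\sqrt2m^{-1/p}$. The Schatten norm is therefore at most $\sqrt2$. Finally, $\sqrt{nk}/\lambda=\sqrt n\,m^{1/2-1/p}$ and $m\ge\min\{n,r\}/4$. ∎

### A.4 Proof of Theorem 3.5

We use the theorem of Maurey & Pisier (1976): an infinite-dimensional Banach space with type exponent $q$ contains a $(1+\delta)$-isomorphic copy of $\ell_q^r$ for every $r$ and every $\delta>0$. Thus there are $v_1,\dots,v_r\in X^*$ with
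$$\|a\|_q/1.2\le\Big\|\sum_ea_ev_e\Big\|_*\le\|a\|_q\qquad\text{for all }a\in\mathbb R^r.$$
Let $p$ be conjugate to $q$, and define $P:X\to\ell_p^r$ by $Px=(v_e(x))_e$. Then $\|P\|\le1$.

The image of the unit ball under $P$ is convex, and its support function is at least $\|a\|_q/1.2$. Its closure therefore contains the $\ell_p$ ball of radius $1/1.2$. By convexity, the image itself contains the closed ball of radius $1/1.3$.

For large $r$, Section A.3 gives an $(n,n^{1/p})$-layout of $\ell_p^r$ whose vectors in property 3 have norm $\sqrt2$. Since $1.3\sqrt2<2$, the maps $A_jP$ form an $(n,n^{1/p})$-layout of $X$. Theorem 3.3 completes the proof. ∎

### A.5 Proof of Theorem 4.1

We first show that, for fixed $v_1,\dots,v_b\in X^*$,
$$\mathbb E\Big\|\sum_i\zeta_iv_i\Big\|_*\le\frac{4R_n}{\sqrt n}\Big(\sum_i\|v_i\|_*^2\Big)^{1/2}.\tag{7}$$
Discard zero vectors and rescale so that $\sum_i\|v_i\|_*^2=n$. Put $m_i=\lceil\|v_i\|_*^2\rceil$, so that $\sum_im_i\le2n$. Let the $Z_i$ be independent, with $Z_i$ a sum of $m_i$ independent uniform signs.

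The vector $\sum_iZ_iv_i/\sqrt{m_i}$ is a Rademacher sum of at most $2n$ vectors in the unit ball. Its expected norm is therefore at most $2R_n$. Since $\mathbb EZ_i^4\le3m_i^2$, Hölder's inequality gives $a_i:=\mathbb E|Z_i|/\sqrt{m_i}\ge1/2$. The contraction principle, followed by Jensen's inequality applied to the $|Z_i|$, yields
$$\mathbb E\Big\|\sum_i\zeta_iv_i\Big\|_*\le2\,\mathbb E\Big\|\sum_i\zeta_ia_iv_i\Big\|_*\le2\,\mathbb E\Big\|\sum_i\frac{Z_iv_i}{\sqrt{m_i}}\Big\|_*\le4R_n.$$
This proves (7).

By symmetrization, the left side of the theorem is at most $\frac2b\mathbb E\|\sum_i\zeta_iV_i\|_*$. Apply (7) conditionally on the $V_i$, and then apply Jensen's inequality. ∎

### A.6 Proof of Theorem 5.1

***Bounding the estimation error:*** Put $E_t=g_t-\nabla F(x_t)$. At a step of level $\ell<K$, we have $\|x_t-x_{t'}\|\le2^\ell\eta$ on every trajectory. Conditionally on the past, $E_t-E_{t'}$ is the error of a fresh mini-batch mean. Theorem 4.1, mean-square smoothness and $R2^K\le n$ give
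$$\mathbb E\|E_t-E_{t'}\|_*\le\frac{8RL2^\ell\eta}{\sqrt{nb_\ell}}\le8L\eta\,2^{-(K-\ell)/4}.$$
The level strictly increases along $t,t',(t')',\dots$ until we reach a multiple of $2^K$, where the error is zero. Hence
$$\mathbb E\|E_t\|_*\le8L\eta\sum_{a\ge1}2^{-a/4}\le43L\eta.$$

***Bounding the gradient:*** The function $F$ is $L$-smooth, and $\nabla F(x_t)(u_t)\ge\frac12\|\nabla F(x_t)\|_*-\frac32\|E_t\|_*$. Therefore
$$F(x_{t+1})\le F(x_t)-\tfrac\eta2\|\nabla F(x_t)\|_*+\tfrac{3\eta}2\|E_t\|_*+\tfrac12L\eta^2.$$
Summing and taking expectations gives
$$\frac1M\sum_{t<M}\mathbb E\|\nabla F(x_t)\|_*\le\frac{2\Delta}{\eta M}+130L\eta\le\frac\epsilon3.\tag{8}$$
By Markov's inequality, the output is $\epsilon$-stationary with probability at least $2/3$.

***Bounding the cost:*** Since $n/2^K\le2R$, the full gradients cost at most $n+2RM$ queries. There are at most $M/2^\ell$ steps of level $\ell$, and each costs $2b_\ell$ queries. Their total cost is at most
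$$M\sum_{\ell<K}\big(2^{1-\ell}+4R\,2^{-(K-\ell)/2}\big)\le14RM.\qquad∎$$

### A.7 Proof of Corollary 5.2, Corollary 5.3 and Theorem 5.4

**Proof of Corollary 5.2:** The dual norm is the $\ell_q$ or Schatten-$q$ norm, where $q\in[1,2]$ is conjugate to $p$. The Clarkson–McCarthy inequality (McCarthy, 1967) states that
$$\|v+v'\|_*^q+\|v-v'\|_*^q\le2(\|v\|_*^q+\|v'\|_*^q).$$
By induction it gives $R_n\le n^{1/q}$. The dual norm also lies between the Euclidean (or Frobenius) norm and $r^{1/q-1/2}$ times that norm, so $R_n\le r^{1/q-1/2}\sqrt n$. Thus
$$R_n\le\sqrt n\,\min\{n,r\}^{1/2-1/p},$$
and Theorems 3.4 and 5.1 match. ∎

**Proof of Corollary 5.3:** If $X^*$ has type $q'$, then $R_n=O(n^{1/q'})$. Apply Theorems 3.5 and 5.1. ∎

**Proof of Theorem 5.4:** For the upper bound, put $n=\lceil144^2r\sigma^2/\epsilon^2\rceil$ and $R=\sqrt{nr}\in[R_n,n]$. Run Algorithm 2 with accuracy $\epsilon/2$, drawing its batches from the sample distribution and replacing each full gradient by a mean over $n$ fresh samples.

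By Theorem 4.1, this adds at most $8\sigma R/n\le\epsilon/18$ to $\mathbb E\|E_t\|_*$. The bound in (8) becomes $\epsilon/6+3\epsilon/18=\epsilon/3$. The cost is $O(r\sigma^2/\epsilon^2+r\sigma\Gamma/\epsilon)$, and the second term dominates because $\sigma/\epsilon\le\Gamma$.

For the lower bound, put $n=\lfloor c_0r\sigma^2/\epsilon^2\rfloor$, where $c_0$ is a sufficiently small absolute constant. For large enough $C$, the hypotheses give $r\le n\le D\Gamma^2$, and hence the dimension condition of Theorem 3.4. The layouts of Section A.3 satisfy
$$\Lambda\le2\sqrt{n/r}\le2\sqrt{c_0}\,\sigma/\epsilon.$$
It follows that $T\ge1$ in (6). By Lemma A.4, the gradient noise of the rescaled problem is at most $20\epsilon C_1\Lambda\le\sigma$.

The uniform distribution on these $n$ losses is therefore an admissible online problem. Any online algorithm can be run on the finite sum by drawing uniform indices. It consequently needs at least $c\,n\Gamma/\Lambda=\Omega(r\sigma L\Delta/\epsilon^3)$ queries. ∎
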